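# Probing-based prediction for stable uncertain discrete-time systems with long input delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-series predictors reject a disturbance by subtracting its forecast from the control. We ask whether this is the best use of an actuator with delay $d$ and an uncertain time-varying gain. The plant is robustly stable, has $q$ inputs, and reveals constant inputs through a noise-free output with no disturbance feedthrough. The disturbance is matched, and its $(r+1)$-th difference is bounded by a known $\delta$. The plant and $r$ are fixed while $d\to\infty$. For $\delta=0$, the best exponential rate over all causal controllers is
$$\frac1d\Big(\frac1q\log d-\Big(r+\frac1q\Big)\log\log d+O(1)\Big),$$
whereas linear controllers, even time-varying ones, are limited to $O(1/d)$. For $\delta>0$, the uncompensated disturbance can be ultimately bounded by $2+o(1)$ times the prediction error of an exact model. The factor 2 is optimal when $r\ge1$ and the uncertainty exceeds a small explicit threshold. For linear controllers the factor grows superexponentially with $r$. One scheme achieves both the rate and the factor 2: it sweeps the control around its forecast and interpolates the disturbance where the output nearly vanishes.

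## 1 Introduction

Predictor feedback compensates an input delay by acting on a forecast of the state (Artstein, 1982). An unknown disturbance spoils this forecast. Léchappé et al. (2015) and Wu and Wang (2021) correct it with past prediction errors, while Sanz et al. (2016) and Castillo and García (2021) estimate derivatives of the disturbance. Lima et al. (2021) observe its first $r$ finite differences, extrapolate them with Newton's series, and subtract the result from the control. They also tune their linear controller against time-varying uncertainty.

In the model of Lima et al., the uncertain input matrix multiplies the *sum* of the control and the disturbance. Each control value is therefore also a guess of the disturbance, and a better guess yields a more accurate measurement. With a delay, $d$ guesses are in transit at any time, and a predictor places all of them on its current forecast. This paper asks how much can be gained by spreading them out.

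Several earlier ideas bear on the question. Using the control to gain information goes back to Feldbaum (1960), and adjusting a range from data is the zooming of Brockett and Liberzon (2000). Nonlinear feedback does not improve stabilization against unstructured dynamic uncertainty (Poolla & Ting, 1987), but it can against time-varying parameters (Blanchini & Megretski, 1999).

Two works are closest. Ambainis et al. (2002) solve binary search for a fixed scalar when the answers arrive $d$ questions late. Their growth factor $\psi$ satisfies $\psi^{d+1}=\psi^d+1$, so $d\log\psi=\log d-\log\log d+o(1)$. Ding et al. (2019) study a delay-free scalar system with random multiplicative observation noise. They find a small advantage for nonlinear control, and they prove a converse by revealing nested dyadic intervals. We adapt that device in Section 5.1.

For the plants specified in Section 2, the contributions relative to these works are as follows.

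i) The optimal rate for long delays is found up to $O(1/d)$, under output feedback, for every polynomial degree and number of inputs (Theorems 1 and 2).

ii) For long delays, uncertainty raises the best ultimate bound by a factor of at most $2+o(1)$, and by exactly this factor under condition (13) (Theorems 1 and 3).

iii) Every linear controller, including that of Lima et al. with any order and gains, loses a factor at least of order $\log d$ in rate. In ultimate bound it loses a factor that is superexponential in $r$ (Theorem 4).

**Notation.** Norms are Euclidean or induced unless stated otherwise. Time intervals $[a,b]$ consist of integers. We write $\Delta f(k)=f(k+1)-f(k)$, $\nabla f(k)=\Delta f(k-1)$, $\nu=r+1$ and $h=d+1$, and we fix a unit vector $\mathbf e\in\mathbb R^q$. The letter $c$ denotes positive constants that depend only on the uncertain plant and on $r$. Constants $c_d$ may also depend on $d$. "Large $d$" means above a threshold that depends only on the uncertain plant and on $r$.

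## 2 Problem formulation

### 2.1 General view

Consider the plant of Lima et al. without disturbance feedthrough,
$$x(k+1)=A_\Omega(k)x(k)+B_\Omega(k)v(k),\qquad v(k)=u(k-d)+w(k),\qquad y(k)=Cx(k).\tag{1}$$
Here $u(k),w(k)\in\mathbb R^q$, $u(k)=0$ for $k<0$, and
$$(A_\Omega(k),B_\Omega(k))=(A,B)+\lambda E\,\Omega(k)(F_A,F_B),\qquad\|\Omega(k)\|\le1 .$$
We call $v$ the *residual*.

**Assumption 1.** There are $\rho,\mu\in(0,1)$ and an integer $n_0$ with the following properties.

(a) $\|A_\Omega(k-1)\cdots A_\Omega(j)\|\le c\rho^{k-j}$ for all $k>j$ and all $\Omega$.

(b) If $v$ is constant on $[k,k+n_0]$, then for all $x(k)$ and $\Omega$,
$$\|v(k)\|\le cY(k),\qquad Y(k):=\max_{l\in[0,n_0]}\|y(k+l)\|.$$

(c) Every pair $(A,B(I+G))$ with $\|G\|\le\mu$ is a possible value of $(A_\Omega,B_\Omega)$.

Suppose that $A$ is Schur and that the plant augmented with a constant input is observable, the latter being assumed by Lima et al. Then (a) and (b) hold for small $\lambda$ by continuity. Item (c) says that the uncertainty includes the input gain. It holds with $\mu=\lambda<1$ if $(E,F_A,F_B)=(B,0,I)$.

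**Assumption 2.** $\|\Delta^{\nu}w(k)\|\le\delta$ for all $k\ge0$, where $r$ and $\delta\ge0$ are known.

By (b), every possible $B_\Omega$ is injective. Compactness of the uncertainty set then gives
$$\|v(k)\|\le c(\|x(k)\|+\|x(k+1)\|).\tag{2}$$

### 2.2 Performance indices

A *controller* is any sequence of maps $u(k)=\mathcal K_k(y(0),\dots,y(k))$. It is *linear* if all these maps are linear.

For $\delta=0$, a controller has *rate* $\alpha$ if every trajectory satisfies $x(k)=O(e^{-\alpha k})$, with a constant that may depend on the trajectory. For $\delta>0$, it has *ultimate bound* $U$ if every trajectory satisfies $\limsup_k\|v(k)\|\le U$. Let $\alpha^*(d)$ be the supremum of the attainable rates, and $U^*(d)$ the infimum of the attainable ultimate bounds.

Put $\phi(j)=\binom{j+r}{\nu}$ for $j\ge1$ and $\phi(j)=0$ otherwise, so that $\nabla^\nu\phi(j)=1$ for $j\ge1$. Define
$$U_0=\delta\phi(h)=\delta\binom{d+\nu}{\nu},\qquad \Lambda(d)=\frac1q\log d-\Big(r+\frac1q\Big)\log\log d .$$
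The number $U_0$ is the worst-case error of Newton's extrapolation of $w(k)$ from the exact values $w(j)$, $j\le k-h$.

## 3 Prediction scheme

This section defines a control law with a probing term, and then the way in which the forecast and the probing amplitude are computed.

### 3.1 Probing control law

Let
$$N=\lceil\log d\rceil,\qquad m=\lceil d/N\rceil,\qquad M=\lfloor(m/4)^{1/q}\rfloor,\qquad H=N+\nu+1 .$$
Split time into blocks $I_i=[im,(i+1)m-1]$, with middle parts
$$J_i=\{k\in I_i:\ m/3\le k-im\le2m/3\}.$$
For large $d$, $J_i$ has at least $M^q$ elements, and $k+n_0\in I_i$ for all $k\in J_i$.

Take the uniform grid with $M$ points from $-1$ to $1$ on each axis of $\mathbb R^q$. List it in snake order, so that consecutive points are neighbours and the last coordinate never decreases. Let $\tilde s(k)$ run through the list during the first $M^q$ instants of $J_i$. In the rest of $I_i$, it stays at the first point before the run and at the last point after it. Let $s(k)$ be the projection of $\tilde s(k)$ onto the unit ball. Then $\|s\|\le1$, and $\|\Delta s\|\le c/M$ within each block.

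The control law is
$$u(k-d)=-\hat w_i(k)-R_is(k),\qquad k\in I_i,\tag{3}$$
where $\hat w_i$ is a polynomial of degree at most $r$ and $R_i\ge0$. For $i<N+\nu$, both are zero.

### 3.2 Prediction from near-zeros of the output

After block $j$, let $k_j$ be the first minimizer of $Y$ on $J_j$. The known vector $-u(k_j-d)$ serves as a sample of $w(k_j)$, and its error has norm $\|v(k_j)\|$. We attach to it the number
$$\sigma_j=c_1\Big[\min_{J_j}Y+\frac1M\Big(\max_{J_j}Y+R_j+\delta m^\nu\Big)\Big],\tag{4}$$
with $c_1$ fixed in Lemma 1.

For $i\ge N+\nu$, let $\mathcal B_i=[i-N-\nu,i-N-1]$. Define $\hat w_i$ as the Newton interpolation polynomial through the $\nu$ samples $(k_j,-u(k_j-d))$, $j\in\mathcal B_i$, and set
$$R_i=\nu(2H)^r\max_{j\in\mathcal B_i}\sigma_j+\bar R,\qquad \bar R=\frac{\delta(Hm)^\nu}{\nu!}.\tag{5}$$
The scheme is causal. Indeed, the values in (3) are issued at times $k-d\ge(i-N)m$, after block $i-N-1$ has ended.

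## 4 Predictor analysis and design

We show that the probing ball always contains the disturbance, and that one sweep locates the disturbance much more accurately. Assumptions 1 and 2 are in force from now on.

### 4.1 Prediction error analysis

**Proposition 1.** *Let $\|\Delta^\nu f\|\le\delta$.*

*(i) For large $d$, $\ m\max_{I_i}\|\Delta f\|\le c(\max_{J_i}\|f\|+\delta m^\nu)$.*

*(ii) If $P$ has degree at most $r$ and interpolates $f$ at distinct instants $t_1,\dots,t_\nu$, then $\|f(k)-P(k)\|\le\delta\prod_l|k-t_l|/\nu!$ at every instant $k$.*

**Proof.** See Appendix A. ∎

**Lemma 1.** *There is a constant $c_1$ such that, for large $d$, $\|v(k_j)\|\le\sigma_j$ for all $j$. Moreover,*
$$\|w(k)-\hat w_i(k)\|\le R_i,\qquad\|v(k)\|\le2R_i\qquad(k\in I_i,\ i\ge N+\nu).\tag{6}$$

**Proof.** On $I_j$ we have $v=f-R_js$ with $f=w-\hat w_j$. Let $V=\max_{J_j}\|v\|$, and let $D$ be the largest norm of an increment of $v$ within $I_j$. Proposition 1(i) and $M\le m$ give
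$$D\le c(V+R_j+\delta m^\nu)/M .$$

Fix $k\in J_j$. Replacing $v$ on $[k,k+n_0]$ by the constant $v(k)$, with the same $x(k)$ and $\Omega$, changes the outputs on that interval by at most $cD$. Assumption 1(b) therefore yields
$$\|v(k)\|\le cY(k)+c(V+R_j+\delta m^\nu)/M.\tag{7}$$
Maximize over $J_j$. For large $M$ the term $cV/M$ can be absorbed, so $V\le c(\max_{J_j}Y+R_j+\delta m^\nu)$. Substituting this into (7) at $k=k_j$ proves the first claim and fixes $c_1$.

The nodes $k_j$, $j\in\mathcal B_i$, are at least $m/2$ apart and lie within $Hm$ of every $k\in I_i$. Each Lagrange basis polynomial thus has modulus at most $(2H)^r$ on $I_i$. The sample errors contribute at most the first term of (5) to $\|w-\hat w_i\|$, and Proposition 1(ii) bounds the rest by $\bar R$. This proves (6). ∎

**Lemma 2.** *Let $X_i=\|x(im)\|$. For large $d$ and $i\ge N+\nu$,*
$$\sigma_i\le c\,(R_i/M+\rho^{m/3}X_i).$$

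**Proof.** Let $f=w-\hat w_i$. Since $\delta m^\nu\le R_i$, (6) and Proposition 1(i) give $\|\Delta f\|\le cR_i/m$ and $\|\Delta v\|\le cR_i/M$ within $I_i$.

The last coordinate of $f-R_i\tilde s$ is nonnegative when the sweep starts and nonpositive when it ends. Its increments are at most $cR_i/M$, so its modulus is at most $cR_i/M$ at some instant $k'$ of the sweep.

The grid points with the same last coordinate as $\tilde s(k')$ are visited in $M^{q-1}\le m/M$ consecutive instants. At one of them, say $k''$,
$$\|f(k')-R_i\tilde s(k'')\|\le cR_i/M .$$
The same bound holds with $s$ in place of $\tilde s$, because $\|f(k')\|\le R_i$. Between $k'$ and $k''$, $f$ moves by at most $cR_i/M$. Hence $\|v(k'')\|\le cR_i/M$, and
$$\|v(k)\|\le c(1+|k-k''|)R_i/M\qquad(k\in I_i).$$

Variation of constants from time $im$ and Assumption 1(a) now give $Y(k'')\le c(R_i/M+\rho^{m/3}X_i)$. In the same way, (6) gives $\max_{J_i}Y\le c(R_i+\rho^{m/3}X_i)$. Insert both bounds into (4). ∎

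### 4.2 Closed-loop performance

**Theorem 1.** *Under Assumptions 1 and 2 and for large $d$, there is $\alpha_d\ge(\Lambda(d)-c)/d$ such that the controller (3)–(5) gives*
$$\|x(k)\|+\|v(k)\|\le c_d\,\Xi\,e^{-\alpha_dk}+cU_0,\qquad \limsup_{k\to\infty}\|v(k)\|\le\Big(2+\frac c{\log d}\Big)U_0,$$
*where $\Xi=\|x(0)\|+\sum_{l=0}^r\|\Delta^lw(0)\|+\delta$.*

**Proof.** Put $Z_i=R_i+\rho^{m/6}X_i$ and $n=N+\nu$. For large $d$, $\rho^{m/6}\le1/M$. For $j\ge n$, Lemma 2 gives $\sigma_j\le cZ_j/M$, while (6) and Assumption 1(a) give $X_{j+1}\le cZ_j$. By (5),
$$Z_i\le\kappa\max_{j\in[i-n,i-1]}Z_j+\bar R\quad(i\ge2n),\qquad\kappa=cN^r/M<1 .$$
All signals in the first $2n$ blocks are bounded by $c_d\Xi$, since each operation in (1) and (3)–(5) has at most linear growth. Induction yields
$$Z_i\le c_d\,\Xi\,\kappa^{i/n}+\bar R/(1-\kappa).$$
On $I_i$ with $i>n$, we have $\|v\|\le2Z_i$ and $\|x\|\le c(Z_{i-1}+Z_i)$.

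Take $\alpha_d=\log(1/\kappa)/(nm)$. The claims follow from
$$\log(1/\kappa)=\Lambda(d)+O(1),\qquad nm=d\,(1+O(1/N)),\qquad\bar R\le(1+c/N)U_0 .\qquad∎$$

### 4.3 Discussion

The scheme needs no bound on the initial state or on the size of $w$. The two terms of $\Lambda$ come from a compromise. A sweep of length $m$ gains a factor $m^{1/q}$, and extrapolating over the delay loses a factor $(d/m)^r$. Each round takes $d+O(m)$ steps, which leads to $m\approx d/\log d$.

**Remark 1.** If the output carries noise of norm at most $\bar n$, replace $Y$ by $Y+\bar n$ in (4). Lemma 1 is unchanged, and the bound of Lemma 2 gains a term $c\bar n$. The ultimate bound then increases by at most $c\bar n\log^rd$.

## 5 Limits of disturbance attenuation

This section gives converse results, first for arbitrary controllers and then for linear ones. We take $x(0)=0$ and use only the uncertainty in Assumption 1(c). Thus
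$$x(k+1)=Ax(k)+Bz(k),\qquad z(k)=(I+G(k))v(k).$$
Any $z$ with
$$\|z(k)-v(k)\|\le\mu\|v(k)\|\tag{8}$$
is produced by an admissible $G$ of rank at most one. The value $u(k-d)$ is a function of $z(0),\dots,z(k-h)$.

### 5.1 Optimal rate

**Theorem 2.** *Under Assumption 1, $\ d\,\alpha^*(d)=\Lambda(d)+O(1)$ as $d\to\infty$.*

**Proof.** Theorem 1 gives the lower bound. For the upper bound, fix a controller. In this proof the blocks $I_i$ are defined with
$$N=\lfloor\beta\log d\rfloor,\qquad m=\lfloor d/N\rfloor,$$
where $\beta>0$ is chosen below. For $k\in I_i$, the value $u(k-d)$ depends only on $z$ in the blocks up to $i-N$, and it is zero if $i<N$.

*Construction.* The *$i$-coordinates* of a polynomial $P$ of degree at most $r$ are the vectors $p_l\in\mathbb R^q$ in
$$P(k)=\sum_{l=0}^rp_l\binom{k/m-i}{l}.$$
Passing from $i-1$ to $i$ replaces $p_l$ by $p_l+p_{l+1}$, with $p_{r+1}=0$. The inverse map has norm at most $\nu$ for the maximum norm.

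An *$i$-cube* is the set of polynomials whose $i$-coordinates lie in a half-open dyadic cube of side $\ell\le1$. On $I_i$, two of its elements differ by at most $c_2\ell$, where $c_2=\nu\sqrt q$. Call the cube *clear* if
$$\|P(k)+u(k-d)\|\ge c_2\ell/\mu$$
for all its elements $P$ and all $k\in I_i$.

Draw $w$ uniformly from a $(-1)$-cube $Q_{-1}$ of side $\ell_{-1}=1$. Recursively, let $Q_i$ be the largest clear $i$-cube with $w\in Q_i\subset Q_{i-1}$. Let $\ell_i$ be its side and $P_i$ its centre, and set
$$z(k)=P_i(k)+u(k-d),\qquad k\in I_i .$$
Because $Q_i$ is clear, (8) holds and
$$\|v(k)\|\ge c_2\ell_i/\mu\qquad(k\in I_i).\tag{9}$$

Let $\mathcal F_i$ be generated by $Q_{-1},\dots,Q_i$. The maximal clear $i$-cubes in $Q_{i-1}$ are disjoint and are determined by $\mathcal F_{i-1}$. By induction, $w$ is uniform on $Q_i$ given $\mathcal F_i$.

*Size of the cubes.* Let $a_i$ be the maximum-norm distance, in $(i-1)$-coordinates, from $w$ to the complement of $Q_{i-1}$. Let $b_i=\min_{I_i}\|v\|$. The $i$-cube of side $\ell$ containing $w$ lies in $Q_{i-1}$ if $\nu\ell<a_i$. It is clear if $c_2(1+1/\mu)\ell\le b_i$. Hence
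$$\ell_i^{-1/2}\le c\,(a_i^{-1/2}+b_i^{-1/2}).\tag{10}$$
Uniformity gives
$$\mathbb P(a_i\le t\mid\mathcal F_{i-1})\le2q\nu t/\ell_{i-1}.$$

For $i\ge N$, condition on $\mathcal F_{i-N}$, which fixes $u(k-d)$ on $I_i$. In $(i-N)$-coordinates, the coefficient of $p_r$ in $w(k)$ is at least $N^r/c$ for $k\in I_i$, once $N\ge2r$. Given the other coordinates, $w(k)$ is therefore uniform on a cube in $\mathbb R^q$ of side at least $N^r\ell_{i-N}/c$. A union bound over the $m$ instants yields
$$\mathbb P(b_i\le t\mid\mathcal F_{i-N})\le\min\Big\{1,\ m\Big(\frac{ct}{N^r\ell_{i-N}}\Big)^q\Big\}\le\frac{c\,\Gamma t}{\ell_{i-N}},\qquad\Gamma=\frac{m^{1/q}}{N^r}.$$
For $i<N$, the coordinate $p_0$ of $Q_{-1}$ gives $\mathbb P(b_i\le t)\le c_dt$ in the same way. These estimates also show, inductively, that every $Q_i$ exists almost surely.

A positive variable $\xi$ with $\mathbb P(\xi\le t)\le at$ for all $t>0$ satisfies $\mathbb E\xi^{-1/2}\le2\sqrt a$. By (10), the numbers $S_i=\mathbb E\ell_i^{-1/2}$ are thus finite, and
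$$S_i\le c_3S_{i-1}+c_3\Gamma^{1/2}S_{i-N}\qquad(i\ge N),\tag{11}$$
where $c_3$ does not depend on $\beta$ or on the controller.

*Conclusion.* Put $\gamma=(2c_3\Gamma^{1/2})^{1/N}$. As $d\to\infty$, $\log\gamma\to1/(2q\beta)$. Fix $\beta$ so small that $\gamma\ge2c_3$ for large $d$. Then (11) gives $S_i\le c_d\gamma^i$.

By Fatou's lemma, there is a $w$ with $\liminf_i\gamma^{-i}\ell_i^{-1/2}<\infty$. For this $w$ and the uncertainty constructed above, (9) gives $\limsup_i\gamma^{2i}\|v(im)\|>0$. By (2), any rate $\alpha$ of the controller satisfies
$$\alpha\le\frac{2\log\gamma}{m}=\frac{\log(4c_3^2\Gamma)}{Nm}\le\frac{\Lambda(d)+c}{d}.\qquad∎$$

### 5.2 Optimal ultimate bound

A *history* is an admissible choice of $w(k)$ and $G(k)$ for $k\le k_0$, where $k_0\ge\nu$. A *continuation* extends it by choosing $\|\nabla^\nu w(k)\|\le\delta$ and $\|G(k)\|\le\mu$ for $k>k_0$.

**Lemma 3.** *If a controller has an ultimate bound smaller than $U$, there is a history all of whose continuations satisfy*
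$$\|v(k)\|\le U\qquad(k>k_0).\tag{12}$$

**Proof.** Otherwise every history extends to a longer one that ends with $\|v\|>U$. Repeating the extension gives a trajectory with $\limsup\|v\|\ge U$. ∎

**Theorem 3.** *Under Assumptions 1 and 2 with $\delta>0$, we have $U_0\le U^*(d)\le(2+o(1))U_0$ as $d\to\infty$. If*
$$\theta:=\frac{2\mu}{1+\mu}\ \ge\ (2^{1/\nu}-1)^\nu,\tag{13}$$
*then $U^*(d)/U_0\to2$.*

Condition (13) holds for $\mu\ge0.094$ if $r=1$, for $\mu\ge0.009$ if $r=2$, and for $\mu\ge0.0007$ if $r\ge3$. It fails for $r=0$.

**Proof.** The upper bound is in Theorem 1. For the lower bounds, take a controller, a number $U$ and a history as in Lemma 3. Continue the history with $\nabla^\nu w_0=\delta\mathbf e$ and $G=-\mu I$. Let $v_0$ be the residual, and put $\eta=\liminf_k\mathbf e^\top v_0(k)\le U$.

For $\tau\ge k_0$, the disturbance
$$w_\tau(k)=w_0(k)-\varepsilon(k)\mathbf e,\qquad\varepsilon(k)=2\delta\phi(k-\tau),$$
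is also admissible. As long as the controls agree, its residual is $v=v_0-\varepsilon\mathbf e$. With $z=(1-\mu)v_0$, direct expansion gives
$$\mu^2\|v\|^2-\|z-v\|^2=(1-\mu^2)\,\varepsilon\,(\theta\,\mathbf e^\top v_0-\varepsilon).$$

Suppose that $l=0$ or $2\delta\phi(l)<\theta\eta$. By (8), for all large $\tau$ the disturbance $w_\tau$ can produce the same $z$ as $w_0$ up to time $\tau+l$. The values $u(k-d)$ then agree up to $k=\tau+l+h$. Applying (12) at that time and letting $\tau\to\infty$ gives
$$\eta+U\ge2\delta\phi(l+h).\tag{14}$$
The case $l=0$ shows that $U\ge U_0$.

Now assume (13), and suppose that $U/U_0\to\bar U<2$ along a sequence of delays and controllers. Along a subsequence, $\eta/U_0\to2a$. Since $2-\bar U\le2a\le\bar U$, we have $0<a<1$.

Use (14) with $l=\lfloor td\rfloor$, where $t^\nu<\theta a$. Letting first $d\to\infty$ and then $t^\nu\to\theta a$ yields
$$2a+\bar U\ge2\big(1+(\theta a)^{1/\nu}\big)^\nu\ge2+2a\big[(1+\theta^{1/\nu})^\nu-1\big]\ge2+2a .$$
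The middle step uses the binomial formula and $a^{j/\nu}\ge a$ for $j\le\nu$. The last step is (13). This contradicts $\bar U<2$. ∎

### 5.3 Linear controllers

**Theorem 4.** *Under Assumptions 1 and 2, the following hold for every $d$ and every linear controller.*

*(a) Any rate $\alpha$ satisfies $\alpha\le\log(1/\mu)/(d+1)$.*

*(b) For $\delta>0$, any ultimate bound $U$ satisfies, for every integer $L\ge1$,*
$$U\ge\delta\Big(\phi(Lh)-\frac1\mu\sum_{j=1}^{L-1}\phi(jh)\Big).\tag{15}$$
*Consequently, the infimum $U_{\rm lin}(d)$ over linear controllers obeys*
$$\liminf_{d\to\infty}\frac{U_{\rm lin}(d)}{U_0}\ge\max_{L\ge1}\Big(L^\nu-\frac1\mu\sum_{j=1}^{L-1}j^\nu\Big)\ge\frac12\Big\lfloor\frac{\nu}{\log(1+2/\mu)}\Big\rfloor^\nu.\tag{16}$$

**Proof.** (a) Take $w\equiv\mathbf e$, and $G=g_nI$ on $[nh,(n+1)h-1]$. By induction, $v$ on this interval is a polynomial that is affine in each of $g_0,\dots,g_{n-1}$. It equals $\mathbf e$ when these variables all equal $-1$, because the earlier values of $z$ then vanish.

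By (2), the closed sets
$$\{g:\ \|v(nh)\|\le pe^{-\alpha nh}\text{ for all }n\},\qquad p\in\mathbb N,$$
cover the compact space of sequences with $|g_n|\le\mu$. By Baire's theorem, one of them contains a product of nondegenerate intervals, all but finitely many of which are the full range.

An affine function $f$ satisfies
$$f(-1)=\frac{1+\mu}{2\mu}f(-\mu)-\frac{1-\mu}{2\mu}f(\mu).$$
Extrapolating a full-range variable to $-1$ thus costs a factor $1/\mu$, and each remaining variable costs a fixed factor. Hence $1=O(\mu^{-n}e^{-\alpha nh})$ as $n\to\infty$, which proves (a).

(b) Increase $U$ by an arbitrarily small amount, and take the history of Lemma 3. Let $T_n=[k_0+(n-1)h+1,\,k_0+nh]$ for $n\ge1$. A *combination* is a finite linear combination of the triples $(w,z,v)$ of continuations. Its *weight* is the sum of the moduli of the coefficients.

For a scalar sequence $f$, let $[f]_n$ be the infimum of the weights of combinations with $w=f\mathbf e$ and with $z=0$ before $T_n$. By linearity of the controller, such a combination has $v=f\mathbf e$ on $T_n$. So (12) gives
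$$|f(k)|\le U[f]_n\qquad(k\in T_n).\tag{17}$$

We claim that, if $a>0$, $f'>0$ and $|f|\le af'$ on $T_n$, then
$$[f]_{n+1}\le[f]_n+\frac a\mu[f']_n.\tag{18}$$
Resetting $G(k)=g(k)I$ on $T_n$ in every constituent of a combination changes nothing before $T_n$, and it leaves $v$ unchanged on $T_n$. In a combination for $f$, take $g=0$, so that $z=f\mathbf e$ on $T_n$. In a combination for $f'$, take $g=\pm\mu f/(af')$ and multiply the difference of the two results by $a/(2\mu)$. This gives $w=0$, $z=0$ before $T_n$, and $z=f\mathbf e$ on $T_n$. Subtracting it from the first combination proves (18).

For $n\ge L$, let $f_n(k)=\phi(k-\tau)$ with $\tau=k_0+(n-L)h$. Take two continuations that agree up to $\tau$ and then have $\nabla^\nu w=\pm\delta\mathbf e$. Their difference, divided by $2\delta$, shows that $[f_n]_{n-L+1}\le1/\delta$. By (18) with $f'=f$, the number $\omega_n=[f_n]_n$ is finite.

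For $1\le j<L$, at the $i$-th instant of $T_{n-L+j}$,
$$\frac{f_n}{f_{n-L+j}}=\frac{\phi((j-1)h+i)}{\phi((L-1)h+i)}\le\frac{\phi(jh)}{\phi(Lh)}=:a_j,$$
because the middle ratio increases with $i$. Applying (18) on these $L-1$ intervals gives
$$\omega_n\le\frac1\delta+\frac1\mu\sum_{j=1}^{L-1}a_j\,\omega_{n-L+j}\qquad(n\ge2L).$$
Let $S=\mu^{-1}\sum_ja_j$. If $S\ge1$, (15) is trivial. If $S<1$, then $\limsup_n\omega_n\le1/(\delta(1-S))$, while (17) gives $\phi(Lh)\le U\omega_n$. This proves (15).

The first inequality in (16) follows from $\delta\phi(jh)/U_0\to j^\nu$. For the second, take $L=\lfloor\nu/\log(1+2/\mu)\rfloor$. The claim is trivial if $L=0$, and otherwise
$$\sum_{j<L}(j/L)^\nu\le\sum_{i\ge1}e^{-i\nu/L}\le\mu/2.\qquad∎$$

## 6 Numerical examples

The values in this section are evaluations of the theorems, not simulations. Consider
$$x(k+1)=ax(k)+(1+\lambda\Omega(k))v(k),\qquad y(k)=x(k),$$
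with $|a|<1$ and $0<\lambda<1$. Assumption 1 holds with $\mu=\lambda$.

### 6.1 Constant disturbances

The linear law
$$u(k)=u(k-h)-x(k)+ax(k-1)$$
gives $v(k)=-\lambda\Omega(k-h)v(k-h)$. For large $d$ its rate is $\log(1/\lambda)/(d+1)$, so it is optimal among linear controllers by Theorem 4(a). The probing scheme has rate $(\log d-\log\log d-O(1))/d$ for every fixed $\lambda<1$.

When $r=0$ and $\delta>0$, the same linear law has ultimate bound $U_0/(1-\lambda)$. Hence the limit 2 in Theorem 3 does require a condition such as (13).

### 6.2 Time-varying disturbances

The table gives the ultimate bound divided by $U_0$, in the limit $d\to\infty$, from Theorem 3 and (16).

| $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Optimum, $\lambda=0.1$ or $0.5$ | 2 | 2 | 2 | 2 | 2 |
| Lower bound (16) for linear controllers, $\lambda=0.1$ | 1 | 1 | 6 | 22 | 79 |
| Lower bound (16) for linear controllers, $\lambda=0.5$ | 2 | 9 | 60 | 525 | 5845 |

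## 7 Conclusions

For plants satisfying Assumption 1 and long delays, linear cancellation of a predicted disturbance is far from optimal. Sweeping the control around the prediction attains the optimal rate up to $O(1/d)$. It also limits the effect of the uncertainty on the ultimate residual to an asymptotic factor 2, which is sharp under (13).

We have not estimated the delay at which probing starts to pay. The exact factor when (13) fails remains open, as do the cases of unstable plants and of disturbance feedthrough.

## References

Ambainis, A., Bloch, S. A., & Schweizer, D. L. (2002). Delayed binary search, or playing twenty questions with a procrastinator. *Algorithmica*, 32.

Artstein, Z. (1982). Linear systems with delayed controls: A reduction. *IEEE Trans. Automat. Control*, 27.

Blanchini, F., & Megretski, A. (1999). Robust state feedback control of LTV systems: Nonlinear is better than linear. *IEEE Trans. Automat. Control*, 44.

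Brockett, R. W., & Liberzon, D. (2000). Quantized feedback stabilization of linear systems. *IEEE Trans. Automat. Control*, 45.

Castillo, A., & García, P. (2021). Predicting the future state of disturbed LTI systems: A solution based on high-order observers. *Automatica*, 124.

de Boor, C. (2005). Divided differences. *Surveys in Approximation Theory*, 1.

Ding, J., Peres, Y., Ranade, G., & Zhai, A. (2019). When multiplicative noise stymies control. *Ann. Appl. Probab.*, 29. arXiv:1612.03239.

Feldbaum, A. A. (1960). Dual control theory I. *Automation and Remote Control*, 21.

Léchappé, V., Moulay, E., Plestan, F., Glumineau, A., & Chriette, A. (2015). New predictive scheme for the control of LTI systems with input delay and unknown disturbances. *Automatica*, 52.

Lima, T. A., Viana, V. V., Torrico, B. C., Nogueira, F. G., & Madeira, D. de S. (2021). Newton-series-based observer-predictor control for disturbed input-delayed discrete-time systems. arXiv:2107.02004.

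Poolla, K., & Ting, T. (1987). Nonlinear time-varying controllers for robust stabilization. *IEEE Trans. Automat. Control*, 32.

Sanz, R., García, P., & Albertos, P. (2016). Enhanced disturbance rejection for a predictor-based control of LTI systems with input delay. *Automatica*, 72.

Wu, A.-G., & Wang, Y. (2021). Prediction schemes for disturbance attenuation of discrete-time linear systems with input-delay. *Int. J. Robust Nonlinear Control*, 31.

## Appendix A. Proof of Proposition 1

(i) Let
$$P(k)=\sum_{l=0}^r\binom{k-im}{l}\Delta^lf(im).$$
Repeated summation of $\Delta^\nu(f-P)$ gives $\|f-P\|\le\delta m^\nu$ and $\|\Delta(f-P)\|\le\delta m^r$ on $I_i$. For large $m$, $J_i$ contains $\nu$ instants spaced at least $m/(4\nu)$ apart. Lagrange's formula at these instants gives $m\max_{I_i}\|\Delta P\|\le c\max_{J_i}\|P\|$. The three bounds together prove (i).

(ii) If $k$ is not a node, the error equals $f[t_1,\dots,t_\nu,k]\prod_l(k-t_l)$, where the bracket is a divided difference. We use the classical refinement identity (see de Boor, 2005). If a set $T$ of $\nu+2$ nodes has extreme points $a<b$ and another node $t$, then
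$$(b-a)\,f[T\setminus\{t\}]=(b-t)\,f[T\setminus\{a\}]+(t-a)\,f[T\setminus\{b\}].$$
By induction on the span of the nodes, every divided difference of order $\nu$ at integers is a convex combination of divided differences at consecutive integers. These equal $\Delta^\nu f(j)/\nu!$, whose norm is at most $\delta/\nu!$. ∎
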